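# Bounding the Batch-Reuse Bias of Batch-Focused Sharpness-Aware Minimization: The Worst Case Is $\sqrt{\log b/b}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch-focused sharpness-aware minimization (BSAM) builds its perturbation by subtracting a multiple of a gradient average from the batch gradient. The multiple is a distance function of the current batch, whereas earlier methods use a constant. We determine how much this freedom can change the update. Suppose that batches consist of $b$ independent samples, the radius is $\rho$, and each sample gradient differs from the full gradient by a $\zeta$-Lipschitz map. With a constant multiple, the worst-case bias from using one batch for both ascent and descent has order $\zeta\rho/\sqrt b$. With an arbitrary distance function it has order $\zeta\rho\sqrt{\log b/b}$, and with $k\le b$ batch-dependent weights it has order $\zeta\rho\sqrt{k\log(eb/k)/b}$. The upper bounds do not depend on the dimension or on the distribution of the gradient noise. The lower bounds use very high-dimensional examples, and the Manhattan distance chosen in BSAM already attains the worst case. We deduce the worst-case floor on the squared gradient norm for the mixed-loss variant BSAM+. For a $\beta$-smooth loss with bounded variance, mixing weight $\kappa$, constant radius, SGD steps, and the averaging schedule of the original analysis, it has order $\kappa^2\rho^2(\beta^2+\zeta^2\log b/b)$. The logarithm is absent for constant multiples.**

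***Index Terms*—Sharpness-aware minimization, lower bounds, algorithmic stability.**

## I. Introduction

Sharpness-aware minimization (SAM) [2] perturbs the parameters along a batch gradient and then descends on the same batch. Experiments indicate that this reuse matters, since most of the benefit disappears when the two steps use independent batches [3]. Friendly SAM (FSAM) [3] emphasizes the batch by subtracting a constant multiple of a moving average from the batch gradient. For recommender systems, Xu et al. [1] argue that a constant is too rigid, because different batches contain different users. Their BSAM replaces it with a distance between the batch gradient and the moving average. They use the Manhattan distance and allow any suitable substitute.

Two questions remain open in that work. The first is how much more batch-specific the update could become with the best distance function. The second concerns convergence. The guarantees in [1] give SAM and BSAM the same bound when the radius decays, but the experiments keep the radius constant. The constant-radius analysis of SAM in [5] has an error floor that does not improve with the batch size, and it does not treat batch-dependent weights.

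We answer both questions up to universal constants, under the sampling and smoothness assumptions of Section II. We make three contributions: 1) We prove that a distance function can raise the worst-case reuse bias by a factor of at most order $\sqrt{\log b}$, and we extend the bound to $k$ weights. The proof rests on a self-normalized inequality that is sharper in this setting than the optimal bounds for uniformly stable algorithms. 2) We construct matching examples for all $1\le k\le b$. Thus even one batch-dependent scalar costs an unbounded factor. 3) We determine the worst-case floor of BSAM+ with the Manhattan distance, constant radius, and the averaging schedule of [1, Theorem 2]. The logarithmic term already appears when the full loss is a strongly convex quadratic.

## II. Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C>0$ are universal constants. We write $\mathrm u(v)=v/\|v\|$ and let $\mathrm u(0)$ be a fixed unit vector.

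### A. Loss Function

Let $S$ be a finite training set with differentiable losses $l_z:\mathbb R^d\to\mathbb R$, and let $\mathcal L_S$ be their average. A batch $B=(z_1,\dots,z_b)$ consists of independent uniform draws from $S$, and $\mathcal L_B$ is its average loss.

*Assumption 1 (Smoothness):* $\mathcal L_S$ is bounded below and $\nabla\mathcal L_S$ is $\beta$-Lipschitz.

*Assumption 2 (Bounded variance):* $\mathbb E\|\nabla\mathcal L_B(\Theta)-\nabla\mathcal L_S(\Theta)\|^2\le M$ for every $\Theta$.

*Assumption 3 (Similarity):* For every $z\in S$, the map $\nabla l_z-\nabla\mathcal L_S$ is $\zeta$-Lipschitz.

Assumptions 1 and 2 are those of the convergence theorems in [1]. Assumption 3 is additional. It holds with $\zeta=2\beta_{\max}$ if every $l_z$ is $\beta_{\max}$-smooth. With sparse embeddings, $\zeta$ can far exceed $\beta$, because the curvature of a row is diluted by the samples that do not touch it.

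### B. Update Rule

At step $t$, BSAM+ draws independent batches $B_{1,t}$ and $B_{2,t}$ and computes

$$g_t=\nabla\mathcal L_{B_{1,t}}(\Theta_t),\qquad EMA_t=(1-\lambda)g_t+\lambda EMA_{t-1},\qquad EMA_{-1}=0,$$

$$\epsilon_t=\rho\,\mathrm u\big(g_t-\mathrm d(g_t,EMA_t)\,EMA_t\big),\tag{1}$$

$$\Theta_{t+1}=\Theta_t-\gamma\big[\kappa\nabla\mathcal L_{B_{1,t}}(\Theta_t+\epsilon_t)+(1-\kappa)\nabla\mathcal L_{B_{2,t}}(\Theta_t)\big].\tag{2}$$

Here $\kappa\in(0,1]$, and $\kappa=1$ gives BSAM. The Manhattan distance is $\mathrm d(g,m)=\|g-m\|_1$.

### C. Reuse Bias and Error Floor

Fix $\Theta$ and write $g_B=\nabla\mathcal L_B(\Theta)$. The *reuse bias* of a perturbation $\epsilon=\epsilon(B)$ is

$$\mathcal R=\big\|\mathbb E\big[\nabla\mathcal L_B(\Theta+\epsilon)-\nabla\mathcal L_S(\Theta+\epsilon)\big]\big\|.$$

It measures the change in the mean update when the descent batch is replaced by a fresh one. It is therefore the part of the update that focusing on the batch is meant to produce. Assumption 3 immediately gives $\mathcal R\le\zeta\rho$ whenever $\|\epsilon\|\le\rho$.

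The *floor* of a method is $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L_S(\Theta_t)\|^2$, with $\gamma=\gamma_0/\sqrt T$ and constant $\rho$.

## III. Existing Perturbation Rules

### A. Fixed-Weight Rules

A *fixed-weight rule* is $\epsilon=\rho\,\mathrm u(\alpha g_B-m)$, where the scalar $\alpha$ and the vector $m$ are determined before $B$ is drawn. SAM and FSAM have this form, and they serve as our baseline.

*Theorem 1:* Under Assumption 3, every fixed-weight rule has $\mathcal R\le\pi\zeta\rho/\sqrt b$. There is a one-dimensional instance on which SAM has $\mathcal R\ge\zeta\rho/\sqrt{3b}$.

### B. Batch-Dependent Rules

A *$k$-weight rule* is any map $B\mapsto\epsilon(B)$ such that

$$\epsilon(B)\in\operatorname{span}\{g_B,m_1,\dots,m_k\},\qquad\|\epsilon(B)\|\le\rho,$$

where $m_1,\dots,m_k$ are determined before $B$ is drawn. The coefficients may depend on the batch in any way. Rule (1) is a 1-weight rule with $m_1=EMA_{t-1}$, for every $\mathrm d$ and every $\lambda$. Larger $k$ allows a separate subtraction weight for each modality or user group.

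Existing tools have two limitations here. *L1:* The argument for Theorem 1 shows that one sample has little influence on $\epsilon$. This fails once the coefficients are arbitrary. *L2:* One could instead discretize the coefficients and take a union bound over stable rules. At stability level $b^{-1/2}$, the optimal general bound at failure probability $\delta$ is of order $\log(1/\delta)/\sqrt b$ [11], [12]. This route gives $\log b/\sqrt b$ for one weight, even before the normalization in (1) is handled.

## IV. Upper Bounds for BSAM and BSAM+

We first state the inequality that overcomes *L2*, and then apply it to the bias and to convergence. All proofs are in the Appendix.

### A. A Self-Normalized Inequality

*Theorem 2:* Let $y$ be uniform on $\{\pm1\}^b$ and let $V$ be a real matrix with $b$ columns. Suppose that $\psi:\{\pm1\}^b\to\mathbb R^b$ satisfies

$$|\psi_i(y)-\psi_i(y')|\le\|V(y-y')\|\qquad\text{for all }i,y,y'.$$

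Then, for every $s>0$,

$$\mathbb E\exp\Big(s\langle y,\psi(y)\rangle-2000s^2\big(\|\psi(y)\|^2+b\|Vy\|^2+b\|V\|_F^2\big)\Big)\le2.\tag{3}$$

Where $\max_i|\psi_i(y)|$, $\|Vy\|$, and $\|V\|_F$ are at most one, (3) bounds $\langle y,\psi(y)\rangle/b$ by $C\sqrt{\log(2/\delta)/b}$ outside an event of probability $\delta$. The improvement from $\log(1/\delta)$ to its square root comes from the Euclidean structure of the hypothesis. No convexity is required.

### B. Arbitrary Distance Functions

For $1\le k\le b$, put $H_k=k\log(eb/k)$. Then $\log(eb)\le H_k\le b$.

*Theorem 3:* Under Assumption 3, for $1\le k\le b$, every $k$-weight rule satisfies

$$\mathcal R\le C\zeta\rho\sqrt{H_k/b}.$$

In particular, (1) has $\mathcal R\le C\zeta\rho\sqrt{\log(eb)/b}$ for every distance function and every $\lambda$.

### C. Analysis

*Theorem 4:* Under Assumptions 1–3, run (2) with $\gamma=\gamma_0/\sqrt T\le1/\beta$ and a $k$-weight rule, $1\le k\le b$, whose vectors may depend on the past. Let $\Delta=\mathcal L_S(\Theta_0)-\inf\mathcal L_S$. Then

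$$\begin{aligned}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L_S(\Theta_t)\|^2\le{}&\frac{2\Delta}{\gamma_0\sqrt T}+\frac{2\beta\gamma_0\big[M(2\kappa^2-2\kappa+1)+\kappa^2\rho^2(\beta+\zeta)^2\big]}{\sqrt T}\\&+\kappa^2\rho^2(\beta+\zeta\Lambda)^2,\end{aligned}$$

where $\Lambda=C\sqrt{H_k/b}$. For fixed-weight rules one may take $\Lambda=\pi/\sqrt b$.

These results lead to two observations:

- No distance function keeps the reuse bias at a constant fraction of $\zeta\rho$ as $b$ grows. That requires a number of weights proportional to $b$.
- A bound based only on the smoothness of each batch loss gives the floor $\kappa^2\rho^2(\beta+\zeta)^2$. Theorem 4 reduces the contribution of $\zeta^2$ by a factor of order $b/\log(eb)$ for every version of (1).

## V. Worst-Case Examples

The logarithm in Theorem 3 comes from a union bound, and one might expect chaining to remove it. Our examples address two questions.

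*RQ1:* Can the bias bound be improved?

*RQ2:* Does the worst case occur along a run of BSAM+ with the Manhattan distance?

### A. Tightness of the Bias (RQ1)

*Theorem 5:* For all $1\le k\le b$ and $\zeta,\rho>0$, there are an instance satisfying Assumption 3, a point $\Theta$, and a $k$-weight rule with

$$\mathcal R\ge c\,\zeta\rho\sqrt{H_k/b}.$$

*Observation 1: The weights can identify a feature that the batch overfits with a margin.* Among exponentially many random features, some are strongly unbalanced on a given batch. Ordinarily, replacing one sample can change which of them is selected. We prepare about $4^r$ independent lists of features, so that in some list the selection survives about $r$ replacements. The weights record which list to use, and they have enough room for $r$ of order $H_k$.

### B. Tightness of the Floor (RQ2)

*Theorem 6:* Fix $b\ge1$, $\beta,\zeta,\rho>0$, and $\kappa\in(0,1]$. There are two instances satisfying Assumptions 1–3, with finite $M$, for which the following holds for all $\gamma_0,C_0>0$. Run (1)–(2) from $\Theta_0=0$ with the Manhattan distance, $\gamma=\gamma_0/\sqrt T$, and $\lambda=1-C_0\gamma^{2/3}$.

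(a) On the first instance, $\mathcal L_S$ is a strongly convex quadratic. With probability tending to one as $T\to\infty$,

$$\min_{t\le T}\|\nabla\mathcal L_S(\Theta_t)\|\ge c\,\kappa\zeta\rho\sqrt{\log(eb)/b}.$$

Moreover, at $\Theta=0$, rule (1) with the exact gradient in place of $EMA_t$ has $\mathcal R\ge c\,\zeta\rho\sqrt{\log(eb)/b}$.

(b) On the second instance, $\|\nabla\mathcal L_S(\Theta_t)\|=\kappa\beta\rho$ for every $t$.

The schedule for $\lambda$ is the one in [1, Theorem 2]. Part (b) adapts an obstruction known for deterministic SAM [5].

*Observation 2: The Manhattan distance has the worst possible floor, up to a constant.* Under this schedule, Theorems 4 and 6 show that the supremum of its floor over instances satisfying Assumptions 1–3 is of order

$$\kappa^2\rho^2\Big(\beta^2+\zeta^2\,\frac{\log(eb)}b\Big).$$

No other distance exceeds this order. When $\beta\le\zeta/\sqrt b$, it is at least $c\log(eb)$ times the floor guaranteed for SAM and FSAM with the same mixed loss. Thus the equality of the SAM and BSAM guarantees in [1] does not extend to a constant radius.

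*Observation 3: The separation is asymptotic.* The examples have small constants, and their dimension and dataset size are at least doubly exponential in $b$. They do not predict behavior at practical batch sizes. We also do not prove Theorem 6(a) for a fixed $\lambda<1$, although the upper bounds cover that case.

## VI. Related Work

### A. Sharpness-Aware Minimization

Andriushchenko and Flammarion [4] obtain batch-size-dependent estimates for unnormalized SAM. For normalized SAM, Si and Yun [5] prove floors of order $\rho^2$ times a squared smoothness constant, together with non-convergence examples. Adly and Le [7] extend the deterministic floor to partial normalization. Luo et al. [6] describe the effect of batch reuse through diffusion approximations under regularity conditions. FSAM [3] is derived with a cosine weight, which is then replaced by a constant. These works do not bound the effect of an arbitrary batch-dependent weight.

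### B. Algorithmic Stability

The reuse bias is a generalization gap for gradients, which connects it to stability [8]. High-probability stability bounds were developed in [9], [10]. Nguyen-Cung and Nguyen [11] removed the remaining $\log n$ factor, and Dewasurendra [12] proved the matching tail lower bound. Stable data-dependent hypothesis sets are studied in [13], [14]. Theorems 3 and 5 give the exact expected gap for the particular sets spanned by a sample mean and $k$ fixed vectors.

Our proofs borrow several ideas. Theorem 1 combines random hyperplanes [15] with the influence bound for halfspaces [16]. Theorem 2 adapts Gaussian changes of variables under monotone shifts [17]. The examples use exponentially many random features, as in [19], and a first-center rule from random partitioning [18]. A rare extreme feature with a margin also drives the construction in [12]. Lemma 3 is a finite version of a standard perturbation property of zonoids [21].

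## VII. Conclusion

Under Assumption 3, a batch-dependent distance raises the worst-case reuse bias from order $\zeta\rho/\sqrt b$ to order $\zeta\rho\sqrt{\log b/b}$, and no choice of distance goes further. Under the schedule of Theorem 6, the Manhattan distance pays the square of this factor in the sample-dependent part of its floor. It remains open how large the dimension must be for the logarithm to appear.

## Appendix

### A. Symmetrization and Proof of Theorem 1

If $\zeta=0$, the bias vanishes, so assume $\zeta>0$. Let $n_z=\nabla l_z-\nabla\mathcal L_S$, fix a unit vector $v$, and define

$$\phi(z,x)=\frac{\langle v,\,n_z(\Theta+\rho x)-n_z(\Theta)\rangle}{\zeta\rho}.$$

This function is 1-Lipschitz in $x$, vanishes at $x=0$, and has mean zero in $z$.

Draw $2b$ independent samples $z_{i,\pm}$ and independent uniform signs $y_i$. Put $B=(z_{i,y_i})_{i\le b}$ and $x(y)=\epsilon(B)/\rho$. The unused samples are independent of $B$, so $\mathbb E\phi(z_{i,-y_i},x(y))=0$. With $f_i=\frac12[\phi(z_{i,+},\cdot)-\phi(z_{i,-},\cdot)]$, we obtain

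$$\big\langle v,\mathbb E[\nabla\mathcal L_B(\Theta+\epsilon)-\nabla\mathcal L_S(\Theta+\epsilon)]\big\rangle=\frac{2\zeta\rho}b\,\mathbb E\sum_iy_if_i(x(y)).\tag{4}$$

Condition on the $2b$ samples. Each $f_i$ is then a fixed 1-Lipschitz function with $f_i(0)=0$, and $g_B=a+V_0y$ for a fixed vector $a$ and matrix $V_0$.

Consider a fixed-weight rule. Let $y^i$ be $y$ with coordinate $i$ flipped. Then

$$\mathbb E\,y_if_i(x(y))\le\tfrac12\mathbb E\|x(y)-x(y^i)\|.$$

For a standard Gaussian vector $w$, let $F_w(y)=\operatorname{sgn}\langle w,x(y)\rangle$. The distance between unit vectors is at most their angle, so

$$\|x(y)-x(y^i)\|\le\tfrac\pi2\,\mathbb E_w|F_w(y)-F_w(y^i)|.$$

For almost every $w$, $F_w$ is a nondecreasing function of the affine form $\langle w,\alpha g_B-m\rangle$. It is therefore monotone in each $y_i$, in a fixed direction $\sigma_i\in\{\pm1\}$. Hence

$$\sum_i\mathbb E_y|F_w(y)-F_w(y^i)|=2\,\mathbb E_y\Big[F_w(y)\sum_i\sigma_iy_i\Big]\le2\sqrt b.$$

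Substitution in (4) gives $\mathcal R\le\pi\zeta\rho/\sqrt b$.

For the example, take $S=\{\pm1\}$, $l_z(\theta)=z(\theta+\zeta\theta^2/2)$, and $\Theta=0$. Let $\bar z$ be the batch mean. Then $\mathcal R=\zeta\rho\,\mathbb E|\bar z|$. Since $\mathbb E\bar z^2=1/b$ and $\mathbb E\bar z^4\le3/b^2$, Hölder's inequality gives $\mathbb E|\bar z|\ge1/\sqrt{3b}$. ∎

### B. Proof of Theorem 2

*Step 1: Margins.* Let $\xi\sim N(0,I_b)$, $y_i=\operatorname{sgn}\xi_i$, and $a_i=|\xi_i|$. Then $y$ and $a$ are independent. Let $\mathcal G$ be the event that, for every $j$, the $j$th smallest $a_i$ is at least $j/(10b)$. The density of $a_i$ is at most one, so

$$\mathbb P(\mathcal G^c)\le\sum_{j\ge1}\binom bj\Big(\frac j{10b}\Big)^j\le\sum_{j\ge1}(e/10)^j<\frac12.$$

On $\mathcal G$, every nonempty set $I$ of indices satisfies

$$\sum_{i\in I}a_i>\frac{|I|^2}{20b}.\tag{5}$$

Conditionally on $\mathcal G$, the $a_i$ are exchangeable with second moment at most $2$. Their conditional mean $\mu$ is at least $1/8$, because $\mathbb P(a_i\le1/4\mid\mathcal G)\le1/2$. For any $A\succeq0$, exchangeability gives

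$$\mathbb E[\xi^\top A\xi\mid y,\mathcal G]\le2y^\top Ay+2\operatorname{tr}A.\tag{6}$$

*Step 2: An injective map.* Put $t=s/\mu\le8s$ and $A=5t^2bV^\top V$. Define

$$\mathcal T(\xi)=(I+A)^{-1}\big(\xi+Ay-t\psi(y)\big).$$

We claim that $\mathcal T$ is injective on $\mathcal G$. Suppose that $\mathcal T(\xi)=\mathcal T(\xi')$ with $\xi,\xi'\in\mathcal G$. If $y=y'$, then $\xi=\xi'$. Otherwise let $w=y-y'$ have support $I$, and put $n=|I|$. By (5),

$$\langle w,\xi-\xi'\rangle=2\sum_{i\in I}(a_i+a_i')>\frac{n^2}{5b}.$$

But $\xi-\xi'=t(\psi(y)-\psi(y'))-Aw$, so

$$\langle w,\xi-\xi'\rangle\le2tn\|Vw\|-5t^2b\|Vw\|^2\le\frac{n^2}{5b}.$$

This contradiction proves the claim.

On each orthant, $\mathcal T$ is affine with Jacobian determinant $1/\det(I+A)$. Integrating the Gaussian density over $\mathcal T(\mathcal G)$ therefore gives

$$\mathbb E[\mathbf 1_{\mathcal G}\,e^{E}]\le\det(I+A)\le e^{\operatorname{tr}A},\qquad E=\tfrac12\|\xi\|^2-\tfrac12\|\mathcal T(\xi)\|^2.\tag{7}$$

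*Step 3: The exponent.* Let $R=A(I+A)^{-1}$, so that $0\preceq R\preceq I$ and $R^2\preceq R\preceq A$. Then $\mathcal T(\xi)=\xi+u$, where $u=R(y-\xi)-t(I-R)\psi$. We have

$$\begin{aligned}-\langle\xi,u\rangle&=t\langle\xi,\psi\rangle+\xi^\top R\xi-\xi^\top Ry-t\langle R\xi,\psi\rangle\\&\ge t\langle\xi,\psi\rangle-\tfrac12y^\top Ay-\tfrac12t^2\|\psi\|^2.\end{aligned}$$

Also $\|u\|^2\le3(y^\top Ay+\xi^\top A\xi+t^2\|\psi\|^2)$. Hence

$$E\ge t\langle\xi,\psi\rangle-2\big(y^\top Ay+\xi^\top A\xi+t^2\|\psi\|^2\big).$$

Apply Jensen's inequality conditionally on $y$ and $\mathcal G$. By (6) and (7),

$$\mathbb E\exp\big(s\langle y,\psi\rangle-2t^2\|\psi\|^2-6y^\top Ay-5\operatorname{tr}A\big)\le2.$$

Since $t\le8s$, this implies (3). ∎

### C. Proof of Theorem 3

By (4), it suffices to prove $\mathbb E_y\sum_iy_if_i(x(y))\le C\sqrt{bH_k}$ with the $2b$ samples fixed.

Let $W=\operatorname{span}\{a,m_1,\dots,m_k\}$, and let $V$ be $V_0$ followed by projection onto $W^\perp$. Then

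$$x(y)=w(y)+\tau(y)Vy,\qquad w(y)\in W,\qquad|\tau(y)|\,\|Vy\|\le1.$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $V$, and put

$$\mathcal N(\tau)=\sum_l\min(1,\tau^2\sigma_l^2)\le b.$$

*Step 1: Normalization is harmless on average.* We show that $\mathbb E\,\mathcal N(\tau(y))\le C$. Fix $h\ge2$ for which $\mathcal N(\tau(y))>h$ is possible, and choose $\tau_h>0$ with $\mathcal N(\tau_h)=h$. On that event, $|\tau(y)|>\tau_h$, so $\tau_h^2\|Vy\|^2\le1$.

Obtain $Q$ by capping the eigenvalues of $\tau_h^2V^\top V$ at one. Then $\operatorname{tr}Q=h$ and $\|Q\|_F^2\le h$, while $y^\top Qy\le1$ on the event. The polynomial $P=y^\top Qy-h$ has degree two and $\mathbb EP^2\le2h$. Bonami's lemma [16] states that $\mathbb EP^4\le81(\mathbb EP^2)^2$ for such polynomials. Thus

$$\mathbb P\big(\mathcal N(\tau(y))>h\big)\le\mathbb P(|P|\ge h/2)\le C/h^2.$$

Integration over $h$ proves the claim.

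*Step 2: Discretization.* For $0\le n\le\operatorname{rank}V$, let $W_n$ be the span of $W$ and the first $n$ left singular vectors of $V$. Let $V_n$ be $V$ followed by projection onto $W_n^\perp$.

For each $y$, write $\tau=\tau(y)$ and take $n=\#\{l:|\tau|\sigma_l>1\}\le\mathcal N(\tau)$. Then $x(y)=w'+\tau V_ny$, where

$$w'\in W_n,\qquad\|w'\|\le1,\qquad\|\tau V_ny\|\le1,\qquad\tau^2\|V_n\|_F^2\le\mathcal N(\tau)\le b.$$

Put $\delta=\sqrt{k/b}$. Replace $w'$ by a nearest point $\hat w$ in a fixed $\delta$-net of the unit ball of $W_n$, of size at most $(3/\delta)^{k+1+n}$. Define $\hat\tau$ by rounding $\tau\|V_n\|_F$ toward zero to a multiple of $1/b$, with $\hat\tau=0$ if $V_n=0$. For each $n$ there are at most $3b^2$ values of $\hat\tau$. Since $\|V_ny\|\le\sqrt b\,\|V_n\|_F$,

$$\|x(y)-\hat w-\hat\tau V_ny\|\le\delta+b^{-1/2}\le2\delta.\tag{8}$$

*Step 3: Selection.* For each possible label $J=(n,\hat\tau,\hat w)$, define $\psi_i^J(y)=f_i(\hat w+\hat\tau V_ny)$ on the whole cube. Theorem 2 applies with the matrix $\hat\tau V_n$. Let $X_J(y)$ be the exponent in (3), and put

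$$\pi_J^{-1}=3b^2(b+1)(3/\delta)^{k+1+n}.$$

Then $\sum_J\pi_J\le1$, so $\mathbb E\sum_J\pi_Je^{X_J}\le2$. For the label $J(y)$ selected in Step 2, Jensen's inequality gives

$$\mathbb E\big[X_{J(y)}(y)+\log\pi_{J(y)}\big]\le\log2.$$

At this label, $\|\psi^J(y)\|^2\le2b$, $\|\hat\tau V_ny\|\le1$, and $\|\hat\tau V_n\|_F^2\le\mathcal N(\tau)$. Step 1 and $H_k\ge\log(eb)$ now yield

$$s\,\mathbb E\langle y,\psi^{J(y)}(y)\rangle\le C(s^2b+H_k).$$

Take $s=\sqrt{H_k/b}$. By (8), discretization changes $\sum_iy_if_i$ by at most $2\delta b\le2\sqrt{bH_k}$. ∎

### D. Proof of Theorem 4

Condition on the past. Let $G$ be the bracket in (2), let $\bar G$ be its mean, and put $g=\nabla\mathcal L_S(\Theta_t)$. Assumption 1 and Theorem 1 or 3 give

$$\|\bar G-g\|\le\kappa\rho(\beta+\zeta\Lambda).$$

The two batch noises at $\Theta_t$ are independent and centered, and every batch gradient is $(\beta+\zeta)$-Lipschitz. Therefore

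$$\mathbb E\|G-\bar G\|^2\le\mathbb E\|G-g\|^2\le2M\big(\kappa^2+(1-\kappa)^2\big)+2\kappa^2\rho^2(\beta+\zeta)^2=:\Sigma.$$

Smoothness and $\gamma\beta\le1$ imply

$$\begin{aligned}\mathbb E\mathcal L_S(\Theta_{t+1})&\le\mathcal L_S(\Theta_t)-\gamma\langle g,\bar G\rangle+\tfrac\gamma2\|\bar G\|^2+\tfrac{\beta\gamma^2}2\Sigma\\&=\mathcal L_S(\Theta_t)-\tfrac\gamma2\|g\|^2+\tfrac\gamma2\|\bar G-g\|^2+\tfrac{\beta\gamma^2}2\Sigma.\end{aligned}$$

Take expectations and sum over $t$. ∎

### E. Proof of Theorem 5

Put $r=\max(1,\lfloor H_k/24\rfloor)$, so that $H_k/48\le r\le b$. Let $K=1$ if $r=1$, and $K=4^{r+1}$ otherwise.

A *user* is an array $\mathbf c\in\mathcal U=\{\pm1\}^{[K]\times[N]}$, where $N$ will be large. The training set is $S=\{\pm1\}\times\mathcal U$. For $B=((s_i,\mathbf c_i))_{i\le b}$, define

$$h_B=\sum_is_i\mathbf 1_{\mathbf c_i}\in\mathbb R^{\mathcal U},$$

where $\mathbf 1_{\mathbf c}$ is a coordinate vector.

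*Lemma 1:* For large $N$, there is a set of *good* batches of probability at least $0.9$, and each good batch has a label $(j,\nu)\in[K]\times[N]$. Goodness and the label depend only on the set of users in the batch, and the following hold.

1. A good batch has distinct users, so $\|h_B\|=\sqrt b$.
2. A good batch with label $(j,\nu)$ has $a_B:=\frac1b\sum_i\mathbf c_i(j,\nu)\ge\frac12$.
3. Good batches with the same $j$ and different $\nu$ have $\|h_B-h_{B'}\|\ge\sqrt r$.

*Proof:* The counts $X_{j\nu}=\#\{i:\mathbf c_i(j,\nu)=1\}$ are independent $\mathrm{Bin}(b,1/2)$ variables. Put $x_0=\lceil3b/4\rceil$. Say that row $j$ *succeeds* if some $X_{j\nu}\ge x_0$ and the first such $\nu$ has $X_{j\nu}\ge x_0+r-1$. Call $B$ good if its users are distinct and some row succeeds. Label it by the first successful row and the first such column in that row.

As $N\to\infty$, the users are distinct and every row reaches $x_0$ with probability tending to one. This proves the probability bound when $r=1$.

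If $r\ge2$, then $r\le b/24$. The ratio of consecutive binomial probabilities is $(b-x)/(x+1)$. It is at most $1/3$ for $x\ge x_0$, and at least $1/4$ for $x\le x_0+r-2$. Hence

$$\mathbb P(X\ge x_0+r-1\mid X\ge x_0)\ge\tfrac23\,4^{1-r}.$$

For large $N$, each row therefore succeeds with probability at least $2\cdot4^{-r}$. All rows fail with probability at most $e^{-8}$.

Properties 1 and 2 are immediate. For property 3, suppose that $\nu<\nu'$. Then $X_{j\nu}(B)\ge x_0+r-1$ and $X_{j\nu}(B')\le x_0-1$. At least $r$ users of $B$ are thus absent from $B'$. ∎

We set $a_B=0$ for bad batches, so $\bar a:=\mathbb Ea_B\ge0.45$.

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^k$, and put $\delta=\frac1{64}\sqrt{r/b}$. Choose points $q_1,\dots,q_K$ at mutual distance at least $8\delta$ in the ball of radius $1/4$ about $-\mathbf e/2$.

Such points exist. For $r=1$ there is nothing to prove. For $r\ge2$, the inequality $\log x\le\sqrt x$ gives $b/r\ge\sqrt{eb/k}$. By comparison of volumes, a maximal separated set has size at least

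$$(2\sqrt{b/r})^k\ge e^{H_k/4}\ge e^{6r}\ge K.$$

For a good batch with label $(j,\nu)$, define the unit vector

$$p_B=\Big(q_j,\ \sqrt{1-\|q_j\|^2}\;h_B/\sqrt b\Big)\in\mathbb R^k\oplus\mathbb R^{\mathcal U}.\tag{9}$$

For a bad batch, let $p_B$ be any unit vector with $\langle\mathbf e,p_B\rangle\in\{-1,0,1\}$.

*Lemma 2:* There are a universal $c_0>0$ and functions $F_z$, $z\in S$, with average zero and bounded 1-Lipschitz gradients, which vanish on $\{\|x\|\le1/2\}$ and satisfy

$$\frac1b\sum_i\nabla F_{z_i}(x)=c_0\delta\,a_B\,\mathbf e\qquad\text{whenever }\|x-p_B\|\le\delta.\tag{10}$$

*Proof:* For each label $\ell=(j,\nu)$ that occurs, let $E_\ell$ be the set of points $p_B$ with that label. These sets are $8\delta$-separated. For different $j$ this follows from the choice of the $q_j$, and for equal $j$ it follows from Lemma 1 and $\|q_j\|\le3/4$. On $E_\ell$, the coordinate $\langle\mathbf e,x\rangle$ is a constant $\theta_\ell\in[-3/4,-1/4]$. Hence $E_\ell$ is also at distance at least $8\delta$ from every bad $p_B$.

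We use the Lasry–Lions theorem [20] in the following form. For every $\eta>0$, a bounded 1-Lipschitz function on a Hilbert space is within $\eta$, uniformly, of a 1-Lipschitz function whose gradient is $C/\eta$-Lipschitz.

Apply it to $\min(\operatorname{dist}(\cdot,E_\ell),4\delta)$ with $\eta=\delta/4$, and compose with a smooth step function. This gives $\chi_\ell$ with values in $[0,1]$, equal to one within distance $2\delta$ of $E_\ell$ and to zero beyond distance $3\delta$. It satisfies $\|\nabla\chi_\ell\|\le C/\delta$ and $\operatorname{Lip}(\nabla\chi_\ell)\le C/\delta^2$. Set

$$F_{(s,\mathbf c)}(x)=c_0\delta\sum_\ell\mathbf c(\ell)\,\big(\langle\mathbf e,x\rangle-\theta_\ell\big)\chi_\ell(x).$$

The supports of the summands are separated, and $|\langle\mathbf e,x\rangle-\theta_\ell|\le3\delta$ on the support of $\chi_\ell$. So the gradient is bounded, and it is 1-Lipschitz for a small universal $c_0$.

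Each $\mathbf c(\ell)$ has mean zero. The supports lie within $3\delta$ of the unit sphere, so they avoid $\{\|x\|\le1/2\}$. Near a good $p_B$, only its own label contributes, and there $\chi_\ell=1$. Near a bad $p_B$, no label contributes. This proves (10). ∎

To prove the theorem, take $\Theta=0$ and

$$l_{(s,\mathbf c)}(\Theta)=s\langle\mathbf 1_{\mathbf c},\Theta\rangle+\zeta\rho^2F_{(s,\mathbf c)}(\Theta/\rho).$$

Then $\mathcal L_S=0$, Assumption 3 holds, and $g_B=h_B/b$. Let $m_1,\dots,m_k$ be a basis of $\mathbb R^k$, and choose $p_B=\mathbf e$ for bad batches. The map $\epsilon(B)=\rho p_B$ is a $k$-weight rule. By (10) and $\mathbb Eh_B=0$,

$$\mathcal R=\zeta\rho\,c_0\delta\,\bar a\ge c\,\zeta\rho\sqrt{H_k/b}.\qquad∎$$

### F. Proof of Theorem 6

The next lemma lets the Manhattan distance compute the weight used in Appendix E.

*Lemma 3:* Let $\mathcal X\subset\mathbb R^n$ be finite, with $n\ge2$. Let $D:\mathbb R^n\to\mathbb R$ satisfy $D(th)=|t|D(h)$. For every sufficiently small $\tau>0$, there is a matrix $U$ with $\|U\|_{\mathrm{op}}\le\tau^2$ and

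$$\|Uh\|_1=\|h\|/\sqrt b+\tau D(h)\qquad(h\in\mathcal X).$$

*Proof:* By homogeneity, we may assume that the vectors in $\mathcal X$ are nonzero and pairwise nonparallel. The vectors $(\|Uh\|_1)_{h\in\mathcal X}$ form a convex cone $\mathcal C$, since matrices can be scaled and stacked. The point $x^0=(\|h\|/\sqrt b)_h$ is a positive multiple of $\mathbb E(|\langle w,h\rangle|)_h$ for standard Gaussian $w$.

Suppose that $x^0$ is not interior to $\mathcal C$. By separation, some nonzero $(\alpha_h)$ makes $\sum_h\alpha_h|\langle w,h\rangle|$ nonnegative for all $w$, with nonpositive Gaussian mean. This continuous function must vanish identically. At a point lying in $h^\perp$ and in none of the other hyperplanes, only the term for $h$ can be nondifferentiable. So every $\alpha_h$ is zero, a contradiction.

Thus all small perturbations of $x^0$ lie in $\mathcal C$. Finally, replace each row of $U$ by $L$ copies scaled by $1/L$. This preserves $\|Uh\|_1$ and divides $\|U\|_{\mathrm{op}}$ by $\sqrt L$. ∎

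*Step 1: Realizing the perturbation.* Use Appendix E with $k=1$. Put

$$\Gamma=\zeta\rho\,c_0\delta,\qquad\varphi=\kappa\Gamma\bar a/2\ge c\,\kappa\zeta\rho\sqrt{\log(eb)/b}.$$

If $h$ is a nonzero multiple of $h_B$ for a good batch in row $j$, set $f(h)=|q_j|/\sqrt{1-q_j^2}$. Otherwise set $f(h)=0$. This is well defined because the support of $h_B$ determines the label.

Apply Lemma 3 to the set of all $h_B$, with $D(h)=(f(h)\|h\|-\varphi\|h\|_1)/\sqrt b$. Append one parameter coordinate for each row of $U$, and define

$$\xi_B=\big(0,\ \varphi\tau h_B/\sqrt b,\ Uh_B\big).$$

This is the batch average of vectors $\xi_z$ that are odd in the sign $s$. Its Manhattan norm is

$$\|\xi_B\|_1=(1+\tau f(h_B))\,\|h_B\|/\sqrt b.$$

When the batch gradient is $\varphi\mathbf e+\xi_B$ and the moving average is $\varphi\mathbf e$, rule (1) normalizes the vector

$$v_B=(1-\|\xi_B\|_1)\,\varphi\mathbf e+\xi_B.$$

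As $\tau\to0$, there are three cases.

- If $B$ is good, then $v_B/(\varphi\tau)\to(-f(h_B),h_B/\sqrt b,0)$. Its direction is the vector $p_B$ of (9), padded with zeros.
- If $B$ is bad and $\|h_B\|^2=b$, then $f(h_B)=0$. Otherwise $h_B=\pm h_{B'}$ for a good $B'$, and $B$ would have the same users as $B'$. So $v_B/(\varphi\tau)\to(0,h_B/\sqrt b,0)$.
- If $\|h_B\|^2\ne b$, then $v_B$ tends to a nonzero multiple of $\mathbf e$.

For bad batches, take $p_B$ to be the limiting direction. Fix $\tau$ so small that $v_B\ne0$ and $u_B=\mathrm u(v_B)$ satisfies $\|u_B-p_B\|\le\delta/2$ for every $B$. Reversing all the signs $s_i$ shows that $\mathbb Eu_B=\theta\mathbf e$ for some $|\theta|\le1$.

Let $\Psi_B(x,m,\lambda)$ be the direction in (1) when the batch gradient is $\varphi\mathbf e+x+\xi_B$ and the previous moving average is $m$. It is bounded, and it is Lipschitz near $(0,\varphi\mathbf e,1)$, where it equals $u_B$. There are finitely many batches, so some finite $L_*\ge1$ satisfies

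$$\|\Psi_B(x,m,\lambda)-u_B\|\le L_*\big(\|x\|+\|m-\varphi\mathbf e\|+1-\lambda\big)\tag{11}$$

for all $B,x,m$ and $\lambda\in[0,1]$.

*Step 2: The instance.* Put $R=\rho\delta/4$. Choose $\mu>0$ so small that

$$\mu\le\min\Big\{\beta,\ \frac1{8\rho L_*},\ \frac\varphi{2R}\Big\},\qquad\omega:=\frac12+\frac{\mu\rho\theta}{\Gamma\bar a}\in\Big[\frac14,\frac34\Big].$$

With $F_z$ ignoring the appended coordinates, define

$$l_z(\Theta)=\varphi\langle\mathbf e,\Theta\rangle+\frac\mu2\|\Theta\|^2+\langle\xi_z,\Theta\rangle-\omega\zeta\rho^2F_z(\Theta/\rho).$$

Then $\mathcal L_S=\varphi\langle\mathbf e,\Theta\rangle+\frac\mu2\|\Theta\|^2$, and Assumptions 1–3 hold. At $\Theta=0$ with the exact gradient, the perturbation is $\rho u_B$. By (10), its reuse bias is $\omega\Gamma\bar a$. This proves the last assertion of (a).

Writing $B=B_{1,t}$, define

$$Y_t=\varphi\mathbf e+\kappa\mu\rho\,u_B-\kappa\omega\Gamma a_B\mathbf e+\kappa\xi_B+(1-\kappa)\xi_{B_{2,t}}.$$

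These vectors are independent and bounded. They have mean zero by the choice of $\omega$.

Write the bracket in (2) as $\mu\Theta_t+Y_t+E_t$. The error $E_t$ is always bounded by a constant $C_*$ independent of $T$. If $\|\Theta_t\|\le R$ and $\|\epsilon_t-\rho u_B\|\le R/2$, then $\|\Theta_t+\epsilon_t-\rho p_B\|\le\rho\delta$. In that case (10) gives

$$E_t=\kappa\mu(\epsilon_t-\rho u_B),\qquad\|E_t\|\le\mu R/2.\tag{12}$$

*Step 3: The iterates remain near zero.* Let $\eta=\min\{R/4,\,R/(8\rho L_*)\}$. Consider the sums

$$\gamma\sum_{i\le t}(1-\gamma\mu)^{t-i}Y_i\qquad\text{and}\qquad(1-\lambda)\sum_{i\le t}\lambda^{t-i}\xi_{B_{1,i}}.$$

In each sum, the squared weights total $O(T^{-1/3})$. Apply Hoeffding's inequality in each coordinate and take a union bound over $t\le T$. With probability tending to one, all these sums have norm at most $\eta$. Work on this event.

Put $t_0=\lceil\gamma^{-5/6}\rceil$, so that $\lambda^{t_0}\to0$ and $\gamma t_0\to0$. We prove by induction that $\|\Theta_t\|\le R$, for all sufficiently large $T$.

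Suppose that this holds through time $t<T$. The functions $F_z$ vanish near these iterates, so $g_i=\varphi\mathbf e+\mu\Theta_i+\xi_{B_{1,i}}$. For $i\le t$, it follows that

$$\|EMA_{i-1}-\varphi\mathbf e\|\le\lambda^i\varphi+\mu R+\eta.$$

For $t_0\le i\le t$, inequality (11) then gives

$$\|\epsilon_i-\rho u_{B_{1,i}}\|\le\rho L_*\big(2\mu R+\eta+\lambda^{t_0}\varphi+1-\lambda\big)\le R/2.$$

So (12) applies at these times. Unrolling the update, we obtain

$$\|\Theta_{t+1}\|=\Big\|\gamma\sum_{i\le t}(1-\gamma\mu)^{t-i}(Y_i+E_i)\Big\|\le\eta+\gamma t_0C_*+R/2\le R.$$

This closes the induction. Hence $\|\nabla\mathcal L_S(\Theta_t)\|\ge\varphi-\mu R\ge\varphi/2$ for all $t\le T$, which proves (a).

*Step 4: The second instance.* Take one sample in dimension one, with

$$\mathcal L_S'(\theta)=\kappa\beta\rho-\beta|\theta|+2\beta\max(\theta-\rho,0).$$

This loss is $\beta$-smooth and bounded below, and Assumptions 2 and 3 hold trivially. At $\theta=0$, the perturbation is $\pm\rho$. For either sign, the bracket in (2) equals

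$$\kappa(\kappa\beta\rho-\beta\rho)+(1-\kappa)\kappa\beta\rho=0.$$

The iterate never moves, and its gradient is $\kappa\beta\rho$. ∎

## References

[1] J. Xu, Z. Chen, J. Li, S. Yang, W. Wang, X. Hu, R. C.-W. Wong, and E. C. H. Ngai, "Enhancing robustness and generalization capability for multimodal recommender systems via sharpness-aware minimization," *IEEE Trans. Knowl. Data Eng.*, 2025, doi: 10.1109/TKDE.2025.3604242.

[2] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, "Sharpness-aware minimization for efficiently improving generalization," in *Proc. ICLR*, 2021.

[3] T. Li, P. Zhou, Z. He, X. Cheng, and X. Huang, "Friendly sharpness-aware minimization," in *Proc. CVPR*, 2024.

[4] M. Andriushchenko and N. Flammarion, "Towards understanding sharpness-aware minimization," in *Proc. ICML*, 2022.

[5] D. Si and C. Yun, "Practical sharpness-aware minimization cannot converge all the way to optima," in *Proc. NeurIPS*, 2023.

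[6] H. Luo, M. Harandi, D. Phung, and T. Le, "Unveiling m-sharpness through the structure of stochastic gradient noise," in *Proc. NeurIPS*, 2025.

[7] S. Adly and B. K. Le, "Stationarity floors and vanishing perturbations in sharpness-aware minimization," 2026, *arXiv:2608.06692*.

[8] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[9] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in *Proc. COLT*, 2019.

[10] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. COLT*, 2020.

[11] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," 2026, *arXiv:2608.09870*.

[12] P. Dewasurendra, "The sharp tail of uniform stability," 2026, *arXiv:2608.24098*.

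[13] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan, "Hypothesis set stability and generalization," in *Proc. NeurIPS*, 2019.

[14] M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, and U. Şimşekli, "Stability, complexity and data-dependent worst-case generalization bounds," 2025, *arXiv:2507.06775*.

[15] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, no. 6, 1995.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*. Springer, 2000.

[18] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. SODA*, 2001.

[19] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *Proc. NeurIPS*, 2016.

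[20] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.
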